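# Weak static inputs make two-dimensional threshold-linear balanced networks dynamically universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbaum and Doiron derived conditions on connection widths under which a spatially extended network has a stable balanced state. We prove that, in two dimensions, these conditions do not limit the dynamics produced by nearby inputs. We use their threshold-linear mean-field model on a torus, with any Gaussian widths and any positive weights satisfying $w_{ei}w_{ie}>w_{ee}w_{ii}$. Let $f$ be a smooth orientation-preserving embedding of a ball, of any dimension, into its interior. Arbitrarily close to any input that can be balanced, there is an open set of smooth static inputs for which all sufficiently large networks have a local attractor governed by a $C^1$ approximation of $f$. The inputs, and the linear readouts that display the dynamics, do not depend on network size. In particular, macroscopic chaos persists in the continuum limit. Randomly connected networks of Poisson spiking neurons, started on these attractors, follow them on every finite time interval.

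---

Populations of cortical neurons fluctuate together even when the stimulus is held fixed. Networks with strong, opposing excitation and inhibition explain why single neurons spike irregularly [1]. In the classical theory, however, their population rates are tied to the input by a linear equation. Rosenbaum and Doiron [2] extended this theory to distance-dependent connectivity, where the equation becomes an integral equation of the first kind. For Gaussian profiles they obtained the conditions $\sigma_o>\sigma_e\ge\sigma_i$ on the widths of input, excitation and inhibition. They also proposed that such networks could be a source of spatiotemporal variability.

Numerical studies have since found waves, shared variability and chaos in spatial networks, typically after an instability of the steady state [3–5]. Inputs that cannot be balanced are known to amplify some neurons and silence others [6,7]. Rigorous large-network limits are available near a stable balanced state [8]. Separately, the realization method of Poláčik [9] and Vakulenko [10] produces arbitrary robust dynamics in Hopfield networks with chosen weights, and in reaction–diffusion systems with chosen coefficients and forcing. Neural fields with designed kernels can simulate Turing machines [11], and networks with random weights and individually chosen biases can approximate trajectories for a finite time [12]. These results do not determine which attractors a balanced network with fixed, translation-invariant connectivity can retain in the continuum limit.

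In this letter we show that, for threshold-linear neurons in two dimensions, the list includes the suspension of every hyperbolic attractor of a diffeomorphism of a closed manifold. An arbitrarily small smooth change in the static input suffices, even in the stable regime of [2]. The change concentrates activity on small spots. Balance fixes the strength of each spot but leaves its position free, and the positions form a nonlinear network that the input can program.

***Network model.*** Let $\Gamma=(\mathbb R/\mathbb Z)^2$ and $\Omega=\Gamma\times\{e,i\}$. The profiles $k_e,k_i\ge0$ are smooth functions on $\Gamma$ whose Fourier coefficients are all positive. Periodized Gaussians of any widths qualify. We write $a,b,c,d>0$ for the weights $w_{ee},w_{ei},w_{ie},w_{ii}$, and assume throughout that
$$\Delta:=bc-ad>0 .$$
Rates $\nu=(\nu_e,\nu_i)$ produce the recurrent input
$$W\nu=(a\,k_e*\nu_e-b\,k_i*\nu_i,\;\; c\,k_e*\nu_e-d\,k_i*\nu_i),$$
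and $W(x,x')$ denotes the kernel of this operator on $\Omega$. The mean-field model of [2], with unit gain and time constant, is
$$\dot\nu=-\nu+\sqrt N\,[W\nu+j]_+ . \tag{1}$$
We say that an input $j^0$ *can be balanced* if $W\nu^*+j^0=0$ for some integrable $\nu^*\ge0$.

For the spiking network, let $N$ be a perfect square and place $N$ neurons of each type on a square grid, at positions $x_k\in\Omega$. Fix $\bar k>0$ with $\bar k k_\beta\le1$. Independently for each ordered pair, a neuron $k'$ of type $\beta$ connects to $k$ with probability $\bar k k_\beta(x_k-x_{k'})$. The weight $J_{kk'}$ of a connection is $a,-b,c$ or $-d$, according to type, divided by $\bar k\sqrt N$. Thus $E J_{kk'}=W(x_k,x_{k'})/\sqrt N$. The spike count $n_k$ has intensity $[I_k]_+$, where
$$I_k=\sum_{k'}J_{kk'}s_{k'}+\sqrt N j(x_k),\qquad ds_k=-s_k\,dt+dn_k. \tag{2}$$

***Universal dynamics in the continuum limit.*** Let $B\subset\mathbb R^n$ be a closed ball. For an embedding $f:B\to\operatorname{int}B$, put $\Lambda(f)=\bigcap_m f^m(B)$. A *readout* is a constant plus the integral of $\nu$ against a smooth function.

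**Theorem 1.** *Suppose that $j^0$ can be balanced. Let $f:B\to\operatorname{int}B$ be a smooth orientation-preserving embedding, let $R\ge5$ be an integer, and let $\delta>0$. There are a nonempty $C^R$-open set $\mathcal J$ of smooth inputs with $\|j-j^0\|_{C^R}<\delta$, readouts $u\in\mathbb R$ and $w\in\mathbb R^n$, and constants $C,N_0$, with the following properties for all $j\in\mathcal J$ and $N\ge N_0$.*

*(a) Eq. (1) has a compact, asymptotically stable invariant set $\mathcal A_N\subset C(\Omega)$ of nonnegative rates.*

*(b) Along every orbit in $\mathcal A_N$, the readout $u$ crosses zero upward at intervals between $1/C$ and $C$. The readout $w$ maps the set of crossing states homeomorphically onto $\Lambda(f_N)$ and conjugates the return map to $f_N$. Here $f_N:B\to\operatorname{int}B$ is an embedding with $\|f_N-f\|_{C^1}<\delta$.*

*(c) On $\mathcal A_N$ the net input $\sqrt N(W\nu+j)$ lies between $-\delta\sqrt N$ and $CN^{1/4}$. It is positive on an area of at most $CN^{-1/4}$.*

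**Theorem 2.** *Fix $j\in\mathcal J$ and $T<\infty$. For each perfect square $N\ge N_0$, choose an orbit $\nu(t)$ in $\mathcal A_N$ and start Eq. (2) from $s_k(0)=\nu(0,x_k)$. Then, for every continuous $\varphi$,*
$$\sup_{t\le T}\Big|\frac1N\sum_k s_k(t)\varphi(x_k)-\int_\Omega\nu(t)\varphi\Big|\to0\quad\text{in probability as }N\to\infty.$$

***Example with Gaussian connectivity –*** Take the Gaussian example of [2] on $\Gamma$, with
$$\sigma_o>\sigma_e\ge\sigma_i,\qquad a<d,\qquad \bar j_e/\bar j_i>b/d>a/c .$$
This is their stable regime, and both theorems apply to it. Since $\mathcal J$ is open, $j-j^0$ may be taken to be a trigonometric polynomial. The Fourier solution of the balance equation then still exists and is smooth, although it need not be nonnegative.

Now let $\phi$ be a smooth diffeomorphism of a closed manifold $\mathcal M\subset\mathbb R^m$, with $m$ even, that has a hyperbolic attractor. Extend $\phi$ and $\phi^{-1}$ to smooth compactly supported maps $A,A'$ of $\mathbb R^m$, with $A$ constant on short normal fibres. Put
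$$f(x,y)=\big(A(x)+\epsilon y,\;\epsilon[x-A'(A(x)+\epsilon y)]\big).$$
This is an orientation-preserving diffeomorphism that equals $\phi$ on $\mathcal M\times0$. For small $\epsilon>0$ it maps a large ball into its interior and contracts normally to $\mathcal M\times 0$.

Hyperbolic attractors persist under $C^1$ perturbation, with a conjugacy near the identity [13]. For small $\delta$, therefore, $\mathcal A_N$ contains an attracting suspension of the given attractor. If that attractor has positive entropy, then the entropy of the network flow and the range of $w$ are bounded below independently of $N$.

The proof of Theorem 1 builds $f$ into a finite circuit, builds the circuit into the motion of the spots, and then lets $N\to\infty$.

***Persistence of return maps –*** By the disc theorem [14], $f$ extends to the time-one map of a compactly supported, time-dependent vector field on $\mathbb R^n$. Fix a small $\delta_0<1/2$, depending only on $f$ and $\delta$. Products of Banach spaces carry the maximum norm.

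We say that a differential equation in a Banach space *carries* $f$ if the following hold.

* Part of an affine hyperplane $\{u=0\}$ has coordinates $(w,y)\in B\times D$. Here $w$ is affine and $D$ is a bounded closed convex neighbourhood of $0$ in a Banach space.
* Orbits from $B\times D$ cross the hyperplane upward at time $0$, then downward, then upward, all uniformly transversally. The last crossing occurs at a bounded time $T$ with $\sup e^{-T}<\delta_0$.
* The return map $\mathcal P$ sends $B\times D$ into itself, at positive distance from the boundary, and $\|\mathcal P-(f(w),0)\|_{C^1}<\delta_0$.

This property is preserved by affine changes of variable and by slowing time. In the next lemma, $F,\tilde F,F_0,G_0$ are bounded with their first two derivatives on a neighbourhood of fixed width around the orbit segments concerned. Closeness is measured on that neighbourhood.

**Lemma 1.** *If $\dot x=F(x)$ carries $f$, so does each of the following, with the same $u$ and $w$.*

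*(i) Any vector field sufficiently $C^1$-close to $F$.*

*(ii) Any system $\dot x=\tilde F(x,z)$, $\dot z=-z$ with $\tilde F(x,0)=F(x)$.*

*(iii) Any system $\dot x=F_1(x,z)$, $\mu\dot z=G_1(x,z)$ with $z\in\mathbb R^m$, with $\mu>0$ sufficiently small and $(F_1,G_1)$ sufficiently $C^1$-close to $(F_0,G_0)$. Here we assume that on a graph $z=z^*(x)$ we have $G_0=0$ and $F_0=F$, and that $\partial_zG_0$ ranges there in a compact set of Hurwitz matrices.*

*Proof.* Part (i) is continuous dependence for the equation and its variational equation.

In (ii) the return map has the form $(\mathcal P(x,z),e^{-T(x,z)}z)$. Multiply the norm of $z$ by a large constant, which makes $\partial_z\mathcal P$ small. Then confine $z$ to a small ball, which makes the remaining error terms small.

Part (iii) is a $C^1$ form of Tikhonov's theorem [15]. Subtracting $z^*(x)$ from $z$ changes $G_1$ by $O(\mu)$ in $C^1$, so assume $z^*=0$. Then $\partial_xG_0(x,0)=0$. Write $o(1)$ for terms that vanish with $\mu$ and the $C^1$ distance.

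Let $\Theta(x)$ solve $A^{\top}\Theta+\Theta A=-I$ for $A=\partial_zG_0(x,0)$. Use this quadratic form as a Lyapunov function, both for $z$ and for the second component of a variation $(\delta x,\delta z)$. For $z(0)$ in a small fixed ball, this gives
$$|z(t)|\le Ce^{-c_0t/\mu}|z(0)|+o(1), \tag{3}$$
$$|\delta z(t)|\le Ce^{-c_0t/\mu}|\delta z(0)|+\frac C\mu\int_0^te^{-c_0(t-s)/\mu}\big(|z(s)|+o(1)\big)|\delta x(s)|\,ds. \tag{4}$$
For unit initial variations, Gronwall's inequality bounds $\delta x$ on bounded time intervals. Hence $|\delta z|\le Ce^{-c_0t/2\mu}+o(1)$. A second use of Gronwall's inequality shows that $(x,\delta x)$ converges uniformly to the corresponding solution and variation of $\dot x=F(x)$.

The velocity $(\dot x,\dot z)$ is itself a variation, with $\dot x$ bounded and $\dot z(0)=O(1/\mu)$. So Eq. (4) also gives $\dot z(T)\to0$. The return map therefore converges in $C^1$ to $(x,z)\mapsto(\mathcal P(x),0)$. ∎

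***A symmetric circuit with one inhibitory unit –*** For $P\in\mathbb R^L$ and $Q\in\mathbb R$, consider
$$\dot P=-P+\nabla\Phi(aP-bQ\mathbf e_1),\qquad \dot Q=-Q+\Psi'(cP_1-dQ), \tag{5}$$
$$\Phi(u_1,\dots,u_L)=\sum_r\Phi_r(u_r)+\tfrac12\sum_{r<s}|T_{rs}|\,(u_r+\operatorname{sgn}(T_{rs})u_s)^2 ,$$
where $(T_{rs})$ is symmetric with zero diagonal. The device of driving a symmetric network by a much stronger clock appears in [16].

**Lemma 2.** *Eq. (5) carries $f$ for some $L$, some $(T_{rs})$, and some smooth convex $\Phi_r,\Psi$ whose second derivatives are constant outside a bounded interval.*

*Proof. Step 1: gradient flows.* Let $\mathcal G$ be the set of diffeomorphisms that are $C^1_{\rm loc}$ limits of finite compositions of time-one maps of complete gradient fields. It is closed under composition and under such limits, and it contains all positive definite symmetric matrices $S$.

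Conjugating by $S^{1/2}$ shows that $\mathcal G$ contains the flow of $S\nabla\varphi$ for compactly supported $\varphi$. By the Lie product formula it contains the flows of sums of such fields. In particular, $S$ may be any symmetric matrix.

Every polynomial vector field is a sum of terms $v\,(\rho\cdot w)^m$ with $\rho\ne0$. Such a term equals $S\nabla(\rho\cdot w)^{m+1}/(m+1)$ for any symmetric $S$ with $S\rho=v$. After cutting off and approximating, $\mathcal G$ contains the flow of every compactly supported field. Approximating time-dependent fields by piecewise constant ones gives $f\in\mathcal G$.

Run the gradient fields one after another, switching them on with bump functions of time. We find that $f$ is approximated in $C^1(B)$ by period maps of time-periodic gradient fields, with any prescribed period.

*Step 2: a clock.* Consider van der Pol's equation
$$u''=\lambda(1-u^2)u'-u .$$
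Its limit cycle is an embedded curve in the $(u,u')$ plane that crosses $u=0$ twice. As $\lambda\to\infty$, the period diverges and the multiplier $\exp\int\lambda(1-u^2)$ tends to zero, by the classical relaxation asymptotics [17]. Fix a large $\lambda$.

Regard the periodic potential of Step 1 as a function on the cycle times $\mathbb R^n$. Extend it smoothly and approximate it in $C^2$, on a large compact set, by a polynomial. Write that polynomial as
$$H=\sum_{k\ge1} H_k(\rho_k\cdot w+\alpha_ku+\beta_ku').$$
The clock together with $w'=\nabla_wH$ carries $f$. The transverse clock coordinate is rescaled as in the proof of Lemma 1(ii).

*Step 3: the clock in Eq. (5).* Use the variables $(u_r)=aP-bQ\mathbf e_1$ and $v=cP_1-dQ$. Put $\varphi_r(t)=\Phi_r'(t)+t\sum_s|T_{rs}|$ and $\psi=\Psi'$. Then Eq. (5) reads
$$\begin{aligned}\dot u_r&=-u_r+a\Big[\varphi_r(u_r)+\sum_sT_{rs}u_s\Big]-b\,\delta_{r1}\psi(v),\\ \dot v&=-v+c\Big[\varphi_1(u_1)+\sum_sT_{1s}u_s\Big]-d\,\psi(v).\end{aligned} \tag{6}$$
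It suffices to arrange $\varphi_r'>\sum_s|T_{rs}|$ and $\psi'>0$ on the bounded intervals that are visited.

Since $\Delta>0$, there are $g_e,g_i>0$ with $ag_e-dg_i=2$ and $\Delta g_eg_i=1$. Put $\theta=ag_e-1=1+dg_i$. Then $\theta^2=bcg_eg_i$, so we may define $\kappa=\theta/(bg_i)=cg_e/\theta$. For small $\omega$ take
$$\varphi_1(u)=g_eu+\frac\theta c\big(\omega\gamma(u)+\omega^2\gamma_0(u)\big),\qquad \psi(v)=g_iv+\omega g_i\gamma(v/\kappa).$$
Write $u=u_1$ and $v=\kappa u-\omega y$, and omit the couplings $T_{1s}$ for now. In the slow time $\omega t$,
$$u'=bg_iy+\gamma(u)/\kappa+O(\omega),\qquad y'=\gamma_u(u)\,y/\kappa+\gamma_0(u)+O(\omega).$$
At $\omega=0$ this gives $u''=2\gamma_uu'/\kappa-\gamma\gamma_u/\kappa^2+bg_i\gamma_0$. It is van der Pol's equation for
$$\gamma=\tfrac12\kappa\lambda(u-u^3/3),\qquad bg_i\gamma_0=\gamma\gamma_u/\kappa^2-u .$$

*Step 4: the other units.* Choose $K$ with $K+H_k''\ge2$ on the relevant intervals, and let $\sigma_k$ be the inverse of $t\mapsto Kt+H_k'(t)$. Introduce a variable $\tilde u$, and put
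$$z_0=\frac{u-\tilde u}{2\omega},\qquad t_k=\rho_k\cdot w+\alpha_ku+\beta_kz_0 .$$
Add the equations
$$\dot{\tilde u}=\tfrac12(u-\tilde u),\qquad \dot z_k=t_k-\sigma_k(z_k),\qquad \dot w=\omega\sum_{k\ge1}\rho_k(z_k-Kt_k).$$
Then $\dot z_0=(u'-z_0)/2$. The fast variables $z_0,z_1,\dots$ have a triangular Hurwitz linearization, and at their equilibrium $w'=\nabla_wH$. By Lemma 1(iii) the system carries $f$ for small $\omega$.

Take as the units $u_r$ the quantities
$$u,\qquad \epsilon\tilde u,\qquad \epsilon^2w_1,\dots,\epsilon^2w_n,\qquad \epsilon^2\sqrt\omega\,z_k\quad(k\ge1).$$
The couplings among the last two groups are symmetric and of size $O(\sqrt\omega)$. For fixed $\omega$, the couplings out of the first two units are $O(\epsilon)$. Adding their reverse couplings, as Eq. (6) requires, changes the unscaled equations by $O(\epsilon^2)$. Lemma 1(i) permits this change.

Finally, $a\varphi_r'\ge1/2$ for every $r$, and $\psi'=g_i+O(\omega)$. The required inequalities therefore hold if first $\omega$ and then $\epsilon$ is small. ∎

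***Wiring the circuit in space –*** On distributions over $\Gamma$, define the inner products
$$\langle\lambda,\lambda'\rangle_\beta=\lambda(k_\beta*\lambda'),\qquad\beta=e,i,$$
and let $\mathcal H_\beta$ be the completions. The products are finite because $k_\beta$ is smooth, and definite because its Fourier coefficients are positive. Convergence in the dual norm of any $C^m$ implies convergence in $\mathcal H_\beta$. Pairing with a trigonometric polynomial is continuous on $\mathcal H_\beta$.

Let $Z\subset\Gamma$ be finite and let $\mathcal N$ be a finite-dimensional space of distributions. Take the $2|Z|$ functionals that evaluate first derivatives on $Z$. Let $S_\beta$ be the Gram matrix of their components orthogonal to $\mathcal N$ in $\mathcal H_\beta$. The *spot system* for $(Z,\mathcal N)$ is
$$\dot p=-p+S_e\nabla\Phi_e(ap-bq),\qquad \dot q=-q+S_i\nabla\Phi_i(cp-dq), \tag{7}$$
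where $p,q\in(\mathbb R^2)^Z$. Each $\Phi_\beta$ is a sum of convex *node functions* on $\mathbb R^2$, one for each point of $Z$. The form of Eq. (7) is unaffected by a change of basis for the derivatives at each point.

We place the points on crossing lines, an arrangement familiar from interpolation theory [18]. Each line will act as one unit of Eq. (5), and each crossing as a coupling between two units.

**Lemma 3.** *Let $Z_0\subset\Gamma\setminus\{0\}$ be finite. There is a finite set $Z_1$, arbitrarily near $0$, for which a spot system for $(Z_1,\mathcal N_1)$ carries $f$. Here $\mathcal N_1$ is spanned by values on $Z_0\cup Z_1$ and first derivatives on $Z_0$. The node functions have Hessians of rank at most one, and bounded derivatives of every order at least two.*

*Proof. Step 1: nearly orthogonal derivatives.* For $r=1,\dots,L$, let $\partial_r^k$ be the $k$th derivative at $0$ in the direction $(1,r)$. Given orders $L\le m_r\le\infty$, let $\mathcal N(\mathbf m)$ be the closed span of all $\partial_r^k$ with $k<m_r$, together with values and first derivatives on $Z_0$. For finite $m_r$, let $v_r^\beta$ be the component of $\partial_r^{m_r}$ orthogonal to $\mathcal N(\mathbf m)$ in $\mathcal H_\beta$.

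This component is nonzero. Indeed, the trigonometric polynomial
$$(1-e^{2\pi ix_1})^{m_r-L+1}\prod_{s\ne r}\big(1-e^{2\pi i(x_2-sx_1)}\big)\prod_{x'\in Z_0}\big(2-\cos2\pi(x_1-x_1')-\cos2\pi(x_2-x_2')\big)$$
is annihilated by $\mathcal N(\mathbf m)$ but not by $\partial_r^{m_r}$.

We claim that finite orders can be chosen so that, for both $\beta$, the normalized $v_r^\beta$ are as nearly orthogonal as we wish. Begin with all orders infinite and make them finite one at a time. At stage $s$, let the finite order $m_s$ tend to infinity.

The spaces $\mathcal N(\mathbf m)$ increase to the space with $m_s=\infty$. So each $v_r^\beta$ with $r<s$ converges to its previous, nonzero value. The vectors $v_s^\beta$ belonging to different $m_s$ are mutually orthogonal, so after normalization they converge weakly to zero. A large $m_s$ therefore completes the stage, and the claim follows.

*Step 2: the points.* Draw $L$ lines in the plane with directions $(1,r)$, no three concurrent. On line $r$ mark its $L-1$ crossings and $m_r-L+1$ further points. Shrink the figure toward $0$ by a factor $\epsilon$, and call the marked set $Z_1$.

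As $\epsilon\to0$, divided differences along line $r$ converge to $\partial_r^k/k!$ for $k<m_r$. Any $k+1$ or fewer of the functionals $\partial_1^k,\dots,\partial_L^k$ are independent, by Vandermonde's determinant. The limits therefore span a space of dimension
$$\sum_{k\ge0}\min\big(k+1,\#\{r:m_r>k\}\big)=\binom L2+\sum_r(m_r-L+1)=|Z_1| .$$
Hence the orthogonal projection onto $\mathcal N_1$ converges to the projection onto $\mathcal N(\mathbf m)$.

Let $x$ be a marked point on line $r$. The divided difference over all marked points of that line, with $x$ counted twice, converges to $\partial_r^{m_r}/m_r!$. Modulo $\mathcal N_1$, it is a nonzero multiple of the tangential derivative at $x$. We can thus scale that derivative so that its orthogonal component converges to $v_r^\beta/\|v_r^e\|_e$, for both $\beta$.

At a crossing, use the two scaled tangential derivatives as a basis. At any other point, use the scaled tangential derivative and $\epsilon$ times the normal derivative. In this basis,
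$$S_\beta\to U\Sigma^\beta U^{\top},\qquad \Sigma^\beta_{rs}=\frac{\langle v_r^\beta,v_s^\beta\rangle_\beta}{\|v_r^e\|_e\|v_s^e\|_e}.$$
The matrix $U$ copies coordinate $r$ to every tangential coordinate of line $r$, and puts zero in the normal coordinates.

*Step 3: the node functions.* Renumber the lines so that $\Sigma^i_{11}$ is the largest diagonal entry of $\Sigma^i$. By Step 1, we can make $\Sigma^e$ arbitrarily close to $I$, and $\Sigma^i\mathbf e_1/\Sigma^i_{11}$ arbitrarily close to $\mathbf e_1$.

For $\Phi_e$, put the $(r,s)$ term of $\Phi$ at the crossing of lines $r$ and $s$, and put $\Phi_r$ at a non-crossing point of line $r$. For $\Phi_i$, put $\Psi/\Sigma^i_{11}$ at one point of line $1$. These functions take the tangential coordinates as arguments. All other node functions are zero.

In the limit $\epsilon=0$, the components of $p,q$ orthogonal to the range of $U$ obey $\dot z=-z$. On that range, with $p=UP$ and $q=UQ$,
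$$\dot P=-P+\Sigma^e\nabla\Phi(aP-bQ),\qquad \dot Q=-Q+\frac{\Sigma^i\mathbf e_1}{\Sigma^i_{11}}\Psi'(cP_1-dQ_1).$$
This is a small perturbation of Eq. (5) enlarged by the equations $\dot Q_r=-Q_r$, $r\ge2$. It carries $f$ by Lemma 1(ii) and (i). Applying (ii) and (i) once more gives the result for small $\epsilon>0$. ∎

***Stability of the spots –*** Put $Z=Z_0\cup Z_1$, and list the points of $Z\times\{e,i\}\subset\Omega$ as $\xi_l^0$. From here on, $\Phi_l$ denotes the node function at $\xi_l^0$.

**Lemma 4.** *There are uniformly convex node functions, with bounded derivatives of every order at least two, such that:*

*(a) the spot system on $Z$, with $\mathcal N$ spanned by the values on $Z$, carries $f$;*

*(b) the matrices $\big[W(\xi_l^0,\xi_{l'}^0)(\det\Phi_{l'}'')^{1/4}\big]$, over all arguments of the Hessians, lie in a compact set of Hurwitz matrices;*

*(c) over $Z_0$ we have $\Phi_l=\frac12G_l|\cdot|^2$, with all $G_l$ as large as we wish.*

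*Proof.* Let $K_e,K_i$ be positive definite symmetric matrices, and let $D_e,D_i$ be positive diagonal matrices, with $D_i$ confined to a compact set. We claim that
$$\begin{pmatrix}aK_eD_e&-bK_iD_i\\ cK_eD_e&-dK_iD_i\end{pmatrix} \tag{8}$$
is Hurwitz whenever $\|D_e\|$ is small. An eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ would give a nonzero solution of
$$\lambda D_e^{-1}x=aK_ex-bK_iy,\qquad \lambda D_i^{-1}y=cK_ex-dK_iy .$$
Pairing the second equation with $y$ gives $|y|\le C|x|$. The first then gives $|\lambda|\le C\|D_e\|$. Eliminating $K_iy$ leaves
$$d\lambda D_e^{-1}x+\Delta K_ex=b\lambda D_i^{-1}y .$$
Pairing with $x$ yields $\Delta\,x^*K_ex\le C\|D_e\||x|^2$, which is impossible for small $D_e$. This proves the claim.

Over $Z_1$, add $\frac12\tau_\beta|\cdot|^2$ to the node functions of Lemma 3. The system still carries $f$ for small $\tau_e,\tau_i>0$. Fix $\tau_i$. The rank-one property gives $\det\Phi_l''=O(\tau_e)$ at the excitatory nodes. Over $Z_0$, take $G_l=\tau G$ at excitatory nodes and $G_l=G$ at inhibitory nodes.

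Splitting the indices between $Z_0$ and $Z_1$, the matrix in (b) has the form
$$\begin{pmatrix}\sqrt G A_{00}&A_{01}\\ \sqrt G A_{10}&A_{11}\end{pmatrix}.$$
The block $A_{00}$ has the form (8), with $D_e=\sqrt\tau I$ and $D_i=I$. The Schur complement $A_{11}-A_{10}A_{00}^{-1}A_{01}$ also has the form (8). There $K_\beta$ is the Schur complement of the matrix $[k_\beta(x-x')]_{x,x'\in Z}$, and $D_e=O(\tau_e^{1/4})$. Both are Hurwitz once $\tau$ and $\tau_e$ are fixed sufficiently small.

As $G\to\infty$, the eigenvalues of the full matrix split into two groups. One group, divided by $\sqrt G$, converges to the spectrum of $A_{00}$. The other converges to the spectrum of the Schur complement. The Hessians over $Z_1$ range in a compact set of positive definite matrices, so (b) follows.

For (a), split $p=(p_0,p_1)$ and $S_e$ in the same way. Replace $p_1$ by $p_1-(S_e)_{10}(S_e)_{00}^{-1}p_0$, and treat $q$ likewise. The equations for the new variables do not contain $G$. At $p_0=q_0=0$ they are the spot system for $(Z_1,\mathcal N_1)$, because Schur complements of Gram matrices correspond to orthogonal projection.

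The variables $ap_0-bq_0$ and $cp_0-dq_0$ are fast, with $\mu=1/G$. Their limiting equation is linear, with matrix (8) for $K_\beta=(S_\beta)_{00}$, $D_e=\tau I$ and $D_i=I$. For small $\tau$, Lemma 1(iii) gives (a) for all large $G$. This also gives (c). ∎

***Construction of the input –*** Approximating $\nu^*$ weakly by atoms, choose a finite set $Z_0\not\ni0$ and positive masses $M_l^0$ at the points of $Z_0\times\{e,i\}$ such that
$$\Big\|j^0+\sum_l M_l^0W(\cdot,\xi_l^0)\Big\|_{C^R}<\delta/3 .$$
Apply Lemmas 3 and 4. Choose smooth cutoffs $0\le\chi_l\le1$ with disjoint supports, equal to one on discs $\mathcal U_l$ about the points $\xi_l^0$. These do not depend on $G$.

Let $\ell$ be small and put $\varepsilon=\ell^R$. Over $Z_1$, set $\ell_l=\ell$ and $M_l^0=\varepsilon/\ell$. Over $Z_0$, set $\ell_l=\varepsilon/M_l^0$. Thus $M_l^0\ell_l=\varepsilon$ and $\ell_l\le\ell$ for all $l$. With $\Phi_l^*$ the Legendre transform, define
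$$V(x)=\sum_l\chi_l(x)\,\varepsilon\ell_l\,\Phi_l^*\Big(\frac{x-\xi_l^0}{\ell_l}\Big)+\Big(1-\sum_l\chi_l(x)\Big)\frac\varepsilon\ell,$$
$$\nu^0=\sum_lM_l^0\delta_{\xi_l^0},\qquad j=-W\nu^0-V. \tag{9}$$
The terms of $V$ over $Z_0$ equal $\chi_lM_l^0|x-\xi_l^0|^2/2G_l$. All other terms are $O(\ell)$ in $C^R$. Taking first $G$ large and then $\ell$ small gives $\|V\|_{C^R}<\delta/3$ and $\|j-j^0\|_{C^R}<\delta$.

The variable $h=W(\nu-\nu^0)$ satisfies $W\nu+j=h-V$. It obeys a closed, globally Lipschitz equation in $C^5(\Omega)$:
$$\dot h=\mathcal F_\mu:=-h+W\big(\mu^{-2}[h-V]_+-\nu^0\big),\qquad \mu=N^{-1/4}. \tag{10}$$

Let $\Pi h=h-\sum_lh(\xi_l^0)\chi_l$. Write $\Pi h=\varepsilon g$, so that $g$ vanishes at every $\xi_l^0$. We consider $g$ in a fixed large ball of $C^5$.

For small $\ell$, the function $\varepsilon g-V$ is strictly concave on each $\mathcal U_l$. It is below $-c_0\varepsilon/\ell$ outside the concentric discs of half the radius. Its maximum $E_l(g)$ on $\mathcal U_l$ is attained at a point $\xi_l(g)$, and
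$$\xi_l=\xi_l^0+\ell_l\nabla\Phi_l(\nabla g(\xi_l)),\qquad E_l=O(\varepsilon\ell),$$
$$\mathsf H_l:=(V-\varepsilon g)''(\xi_l)=M_l^0\big[(\Phi_l'')^{-1}+O(\ell)\big]. \tag{11}$$
By the implicit function theorem, these are $C^2$ functions of $g\in C^5$ with bounded derivatives.

Introduce coordinates $(g,\eta)$ through
$$h=\varepsilon g+\sum_l\big(\mu\eta_l-E_l(g)\big)\chi_l .$$
Thus $\mu\eta_l$ is the height of the $l$th peak of $h-V$. Differentiating this maximum, Eq. (10) becomes
$$\dot g=\varepsilon^{-1}\Pi\mathcal F_\mu,\qquad \mu\dot\eta_l=\mathcal F_\mu(\xi_l). \tag{12}$$

***The continuum limit –*** We now prove Theorem 1.

*Step 1: the limit $\mu\to0$.* Keep $\ell$ fixed, with each $\eta_l$ in a compact subset of $(0,\infty)$. Substituting $x=\xi_l+\sqrt\mu\,y$ gives
$$\mu^{-2}\int_{\mathcal U_l}W(\cdot,x)[h-V]_+\,dx=\int W(\cdot,\xi_l+\sqrt\mu\,y)\,[\eta_l-q_\mu(g,y)]_+\,dy,$$
$$q_\mu(g,y)=\int_0^1(1-t)\,y^{\top}(V-\varepsilon g)''(\xi_l+t\sqrt\mu\,y)\,y\;dt .$$
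The integrand is supported on bounded $y$. There, $q_\mu$ and its derivative in $g$ converge uniformly to those of $q_0=\frac12y^{\top}\mathsf H_ly$.

The sets $\{q_\mu<\eta_l\}$ have boundaries of measure zero, and they differ from the limiting ellipses by area $O(\sqrt\mu)$. We may therefore differentiate under the integral and pass to the limit. In $C^1$ as a function of $(g,\eta)$,
$$\mathcal F_\mu\to\mathcal F_0=-\varepsilon g+\sum_lE_l\chi_l+\sum_lM_lW(\cdot,\xi_l)-W\nu^0,\qquad M_l=\frac{\pi\eta_l^2}{\sqrt{\det\mathsf H_l}} .$$

*Step 2: the slow equation.* Put $n_l=(M_l-M_l^0)/\varepsilon$. By Eq. (11), as $\ell\to0$ we have, in $C^1$ on bounded sets of $(g,n)$,
$$\varepsilon^{-1}\mathcal F_0\to-g+\sum_ln_lW(\cdot,\xi_l^0)+\sum_l\nabla_2W(\cdot,\xi_l^0)\cdot\nabla\Phi_l\big(\nabla g(\xi_l^0)\big). \tag{13}$$
The equilibrium conditions $\mathcal F_0(\xi_l)=0$ are linear in $n$. Their matrix is near $[W(\xi_l^0,\xi_{l'}^0)]$, which is invertible by Lemma 4(b). They have a bounded solution $n(g)$, for which $M_l/M_l^0=1+\ell_ln_l\to1$. The masses are therefore positive and determine a graph $\eta=\eta^*(g)$.

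The equation for $g$ on this graph converges in $C^1$ to the equation whose right side is (13), with $n$ chosen to make that side vanish at every $\xi_l^0$.

In this limit write $g=(a\mathsf p-b\mathsf q,\;c\mathsf p-d\mathsf q)$. The forcing of $\mathsf p$ is $k_e$ convolved with a combination of derivative functionals on $Z$. The choice of $n$ projects those functionals orthogonally off the values on $Z$. The same holds for $\mathsf q$ with $k_i$. Consequently, the gradients of $\mathsf p,\mathsf q$ on $Z$ obey exactly the spot system of Lemma 4(a).

Each of $\mathsf p,\mathsf q$ splits uniquely into a combination of these forcing functions and a remainder whose gradient vanishes on $Z$. The remainders obey $\dot z=-z$. By Lemma 1(ii) and (i), the slow equation carries $f$ for small $\ell$.

*Step 3: the fast equation.* On the graph $\eta=\eta^*(g)$, Eq. (11) gives
$$\frac{\partial\mathcal F_0(\xi_l)}{\partial\eta_{l'}}=W(\xi_l,\xi_{l'})\frac{2\sqrt{\pi M_{l'}}}{(\det\mathsf H_{l'})^{1/4}}\;\longrightarrow\;2\sqrt\pi\,W(\xi_l^0,\xi_{l'}^0)(\det\Phi_{l'}'')^{1/4}$$
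uniformly as $\ell\to0$. By Lemma 4(b), these matrices lie in a compact set of Hurwitz matrices for small $\ell$.

Fix such an $\ell$. This fixes the input (9), without reference to $N$. By Lemma 1(iii), Eq. (12) carries $f$ for all large $N$.

A small $C^5$ change in $j$ is a small change in $V$. If $\xi_l$ and $E_l$ are defined from the new $V$, the right sides of Eq. (12) change little in $C^1$, uniformly in $\mu$. Lemma 1(iii) thus provides one $N_0$ for a whole neighbourhood $\mathcal J$ of $j$.

*Step 4: the attractor.* We use the following standard form of the graph transform theorem [19]. Suppose that $f$ is a diffeomorphism of $\mathbb R^n$ equal to the identity off a compact set. Suppose that a $C^1$ self-map of $\mathbb R^n\times D$ is sufficiently $C^1$-close to $(f,0)$, with a threshold depending only on $f$. Then it has an invariant $C^1$ graph over $\mathbb R^n$, of slope at most one, which attracts $\mathbb R^n\times D$ uniformly and exponentially.

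Apply this to $(f,0)+\chi(w)\big(\mathcal P-(f,0)\big)$. Here $0\le\chi\le1$ is supported in $\operatorname{int}B$ and equals one on a smaller ball whose interior contains $f(B)$. For small $\delta_0$, the map $f_N$ induced on the graph is an embedding within $\delta$ of $f$. It agrees with the true return map over that smaller ball, which contains $f_N(B)$.

The orbits through the part of the graph over $\Lambda(f_N)$ form a compact, asymptotically stable invariant set of Eq. (10). Lift each of these orbits by
$$\nu(t)=\int_{-\infty}^te^{-(t-t')}\sqrt N\,[h(t')-V]_+\,dt' . \tag{14}$$
The difference $W(\nu-\nu^0)-h$ is bounded on $\mathbb R$ and solves $\dot z=-z$, so it vanishes. Hence Eq. (14) conjugates this set to a compact invariant set $\mathcal A_N$ of Eq. (1).

For a solution starting near $\mathcal A_N$, the variable $h$ stays near the attractor of Eq. (10) and converges to it. Variation of constants in Eq. (1) gives the same conclusion for $\nu$. This proves (a).

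The functions $u,w$ are fixed affine functions of the gradients of $W\nu$ on $Z$. They are therefore readouts independent of $N$, and (b) follows. Part (c) holds because $\|h-V\|_\infty<\delta$ and the peaks of $h-V$ are nondegenerate, with heights $O(\mu)$. ∎

***Spiking networks –*** We now prove Theorem 2. Put $\tilde J=J-EJ$ and $K=\lceil N^{3/4}\rceil$.

An $m\times m$ matrix with independent, centred, uniformly bounded entries has norm at most $C(\sqrt m+t)$, except with probability $2e^{-t^2}$ [20]. Fix a constant $C_1$. A union bound shows that, with probability tending to one, every submatrix of $\tilde J$ with at most $C_1K$ rows and columns has norm at most
$$CN^{-1/8}\sqrt{\log N}. \tag{15}$$
We condition on such a network.

Let $r_k=[I_k]_+$ for $t\ge0$. For $t<0$, let $r_k=\sqrt N[h-V]_+(x_k)$ along the chosen orbit. By Eq. (14), $s=\bar s+m$, where
$$\bar s(t)=\int_{-\infty}^te^{-(t-t')}r(t')\,dt',\qquad m(t)=\int_0^te^{-(t-t')}(dn-r\,dt').$$
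Put $\hat h=W\big(N^{-1}\sum_k\bar s_k\delta_{x_k}-\nu^0\big)$. Then
$$I_k=\sqrt N(\hat h-V)(x_k)+\zeta_k,\qquad \zeta=\tilde J\bar s+Jm .$$

Let $\|\zeta\|_*$ be the largest Euclidean norm of $K$ coordinates of $\zeta$. Stop the process when $\|\zeta\|_*\ge N^{9/16}$, or when the coordinates $(g,\eta)$ of $\hat h$ differ from those of $h$ by a small fixed amount.

Before stopping, fewer than $K$ neurons have $|\zeta_k|>N^{1/4}$. Since the peaks are nondegenerate, at most $CK$ neurons have $\sqrt N(\hat h-V)(x_k)>-N^{1/4}$. Hence both $r$ and $\hat r_k=\sqrt N[\hat h-V]_+(x_k)$ are supported on at most $C_1K$ neurons, for a suitable $C_1$. It follows that
$$\|r\|_2\le CN^{5/8},\qquad \|r\|_1\le CN,\qquad \|r-\hat r\|_1\le CN^{15/16}. \tag{16}$$
The support bound and the first two inequalities also hold for $t<0$.

The vector $\bar s$ is an average of past values of $r$. So Eqs. (15) and (16) give $\|\tilde J\bar s\|_*\le C\sqrt{N\log N}$. The columns of $J$ have bounded Euclidean norm, so Doob's inequality gives $E\sup\|Jm\|_2^2\le C_TN$. Both estimates hold up to and including the stopping time. With probability tending to one, the bound on $\|\zeta\|_*$ is therefore not reached.

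The function $\sqrt N[\hat h-V]_+$ has Lipschitz constant $O(N^{3/8})$ and is supported in finitely many discs of area $O(N^{-1/4})$. Its Riemann sums on the grid thus have error $O(N^{-3/8})$. The same holds for $h$. Together with Eq. (16), this gives in $C^5$
$$\dot{\hat h}=\mathcal F_\mu(\hat h)+O(N^{-1/16}),\qquad \hat h(0)-h(0)=O(N^{-3/8})=o(\mu).$$

So the coordinates of $\hat h$ solve Eq. (12) with $o(1)$ errors in the right sides and in the initial data. The estimate (3) tolerates such errors. Applied from negative times, it also shows that $h$ is within $o(1)$ of the graph $\eta=\eta^*(g)$. Both solutions consequently stay within $o(1)$ of this graph and solve the slow equation up to $o(1)$.

By Gronwall's inequality, their coordinates differ by $o(1)$. The process is therefore not stopped before $T$, and $\hat h-h\to0$ uniformly.

Since $W$ is invertible on each Fourier mode, every Fourier coefficient of $N^{-1}\sum_k\bar s_k\delta_{x_k}-\nu$ tends to zero uniformly on $[0,T]$. The two measures are nonnegative with bounded mass, so this extends to continuous test functions. Finally, Doob's inequality shows that the contribution of $m$ is $O(N^{-1/2})$ in probability. ∎

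***Discussion –*** With finitely many populations, a stable positive solution of a nonsingular balance equation survives small changes of input uniformly in $N$. The spatial balance equation is ill posed, since rates concentrated on many small spots produce almost the same input as a smooth profile. Theorem 1 shows that this has consequences for the dynamics. In the two-dimensional threshold-linear model with $\Delta>0$, no condition on the Gaussian connection widths excludes macroscopic chaos under nearby inputs. The network can generate its own population-level variability, as proposed in [2], without broad or slow inhibition.

The attractors are not classical balanced states with rates of order one. They are semi-balanced in the sense of [7]: excitation and inhibition cancel to leading order in active neurons, while the other neurons are suppressed. They are also local attractors. Their amplitudes and time scales do not degenerate as $N\to\infty$, but the construction gives small amplitudes, long periods and no useful bound on $N_0$. We do not claim that typical inputs produce them.

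Two features of the model are used in an essential way. The crossing lines require two spatial dimensions, so the proof does not cover the ring studied in [2]. The spiking result concerns Poisson neurons, and its analogue for deterministic integrate-and-fire neurons is not proved here.

---

[1] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[2] R. Rosenbaum and B. Doiron, arXiv:1308.6014; Phys. Rev. X **4**, 021039 (2014).

[3] R. Pyle and R. Rosenbaum, Phys. Rev. Lett. **118**, 018103 (2017).

[4] C. Huang, D. A. Ruff, R. Pyle, R. Rosenbaum, M. R. Cohen and B. Doiron, Neuron **101**, 337 (2019).

[5] N. Mosheiff, B. Ermentrout and C. Huang, PLoS Comput. Biol. **19**, e1010843 (2023).

[6] C. Ebsch and R. Rosenbaum, PLoS Comput. Biol. **14**, e1006048 (2018).

[7] C. Baker, V. Zhu and R. Rosenbaum, PLoS Comput. Biol. **16**, e1008192 (2020).

[8] J. MacLaurin and P. Vilanova, arXiv:2412.17273; arXiv:2505.18481.

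[9] P. Poláčik, J. Differential Equations **119**, 24 (1995).

[10] S. A. Vakulenko, Adv. Differential Equations **5**, 1139 (2000); J. Dynam. Differential Equations **30**, 175 (2018).

[11] P. beim Graben and R. Potthast, arXiv:1312.3550.

[12] E. Williams *et al.*, arXiv:2407.00957.

[13] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge, 1995), Sec. 18.2.

[14] M. W. Hirsch, *Differential Topology* (Springer, 1976), Ch. 8.

[15] A. N. Tikhonov, Mat. Sbornik **31**, 575 (1952).

[16] J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).

[17] J. Grasman, *Asymptotic Methods for Relaxation Oscillations and Applications* (Springer, 1987).

[18] K. C. Chung and T. H. Yao, SIAM J. Numer. Anal. **14**, 735 (1977).

[19] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds* (Springer, 1977); K. Nipp and D. Stoffer, *Invariant Manifolds in Discrete and Continuous Dynamical Systems* (EMS, 2013), Part I.

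[20] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Theorem 4.4.5.
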